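\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BZ}{\mathbb B}
\newcommand{\BB}{\widehat{\mathbb B}}
\newcommand{\Sp}{\mathbb S}
\newcommand{\LL}{\mathcal L}
\newcommand{\BS}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\curl}{\nabla\times}

\begin{document}

\title{Positions of Complete Band Gaps in High-Contrast Three Dimensional Photonic Crystals for All 230 Space Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The space group of a three-dimensional photonic crystal restricts the number of bands that can lie below a band gap. Necessary conditions have been published for all 230 groups. We prove that they are sufficient. For every space group, with any lattice constants, and every finite list of gap positions that the conditions allow, we construct a crystal of air and one isotropic non-magnetic dielectric that has exactly this symmetry and, once the permittivity is large enough, a complete gap at each listed position. Hence a group $G$ permits a complete gap above band $N$ if and only if $N$ is a multiple of an explicit number $d_G$ and is at least an explicit number $n_G\in\{2,3,4,6,8\}$. In particular, exactly 98 space groups permit a complete gap between the second and third bands. The main tool is a realization theorem: every symmetric Bloch bundle that respects time reversal and the singularity of light at zero frequency occurs below a complete gap of such a crystal. If the group has no mirror plane, the gaps can be made arbitrarily wide. With mirror planes they may be narrow. We give no bound on the required permittivity.
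\end{abstract}

\section{Introduction}\label{s1}

\subsection{Photonic Crystals and Symmetry}

A complete band gap is an interval of frequencies in which no wave of any direction or polarization propagates through a periodic dielectric. The search for such gaps usually starts with a choice of symmetry. One draws a structure with that symmetry, computes its lowest bands, and looks for an opening between two of them. Huang, Li, Li, Lin, Lin and Tian \cite{source} made this computation fast on all 14 Bravais lattices, and applied it to structures designed from a space group on each lattice.

Such computations leave a basic question open. When no gap appears above band $N$, is the shape at fault, or does the space group forbid the gap? We determine, for each of the 230 space groups, all $N$ for which some shape and some contrast succeed.

\subsection{Governing Equations}

Let $G$ be a space group, with translation lattice $\Lambda$ and primitive cell $Y$. A \emph{permittivity} is a real scalar function $\varepsilon$, bounded above and below by positive constants. We assume that it is $G$-invariant and that the permeability is $1$. The magnetic field of a Bloch wave solves
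\begin{equation}\label{maxwell}
\curl(\varepsilon^{-1}\curl H)=\lambda H,\qquad \nabla\cdot H=0,\qquad H(x+a)=e^{\imath k\cdot a}H(x)\quad(a\in\Lambda),
\end{equation}
where $\lambda$ is the squared frequency. The eigenvalues $\lambda_1(k)\le\lambda_2(k)\le\cdots$ are the bands. At $k=0$ they are defined by continuity, so that $0=\lambda_1(0)=\lambda_2(0)<\lambda_3(0)$. There is a \emph{complete gap above band $N$} if the \emph{gap ratio}
\[
\min_k\lambda_{N+1}(k)\big/\max_k\lambda_N(k)
\]
exceeds $1$. For an open set $\Omega$, we write $\varepsilon_\kappa$ for the permittivity equal to $\kappa$ in $\Omega$ and to $1$ elsewhere.

\subsection{Earlier Methods and the Main Result}

Three kinds of methods bear on the question.

Numerical design began with the diamond structure \cite{hcs} and now includes topology optimization \cite{men} and large surveys. The survey \cite{cers} found complete gaps in 103 space groups at moderate contrast.

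Representation theory gives necessary conditions. Watanabe and Lu \cite{wl} showed that the compatibility relations allow $N=2$ in 104 groups only. Christensen, Po, Joannopoulos and Solja\v ci\'c \cite{cpjs} computed the least compatible $N$ for every group, and found six groups in which a topological obstruction raises it. They report that the examples of \cite{cers} attain their bound in 31 groups. These conditions concern the symmetry labels of the bands. They do not show that a dielectric with those labels exists, or that its bands avoid each other throughout the Brillouin zone, or that the bands do not overlap in frequency.

Analysis gives rigorous gaps for particular media, for instance in two dimensions \cite{fk}, and in three dimensions with variable permittivity and permeability \cite{fil}. These results do not address the gap positions available to a given space group.

Our result closes the distance between the necessary conditions and the examples. A \emph{Wyckoff multiplicity} of $G$ is the number of points of a $G$-orbit per primitive cell. Let $d_G$ be the greatest common divisor of these numbers, and let $n_G$ be given by Table \ref{tab}.

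\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|p{9.4cm}|}\hline
$n_G$ & groups & numbers in the International Tables \cite{ita}\\\hline
2 & 98 & 1--3, 5--10, 12, 15, 16, 21, 22, 24, 25, 27, 28, 30, 32, 34, 35, 37--47, 65, 66, 70, 74, 75, 77, 79--84, 88, 89, 93, 98--102, 105, 107--109, 111, 112, 115, 119, 122, 123, 131, 141, 143, 146--150, 155--157, 160, 162, 164, 166, 168, 174, 175, 177, 183, 187, 189, 191, 195, 196, 199, 200, 203, 207, 210, 214--216, 221, 227\\\hline
3 & 25 & 23, 69, 71, 87, 97, 121, 139, 144, 145, 151--154, 171, 172, 180, 181, 197, 202, 204, 209, 211, 217, 225, 229\\\hline
4 & 89 & all groups not listed in another row\\\hline
6 & 12 & 114, 126, 128, 137, 169, 170, 178, 179, 218, 220, 222, 223\\\hline
8 & 6 & 130, 133, 135, 142, 228, 230\\\hline
\end{tabular}
\caption{The least number $n_G$ of bands below a complete gap.}\label{tab}
\end{table}

\begin{theorem}[Gap positions]\label{main}
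Let $G$ be a space group with any lattice constants, and let $N_1<\dots<N_m$ be positive integers. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Some $G$-invariant permittivity has $\lambda_{N_j}(k)<\lambda_{N_j+1}(k)$ for all $k$ and $j$.
\item[\rm(b)] There is an open set $\Omega$, with symmetry group exactly $G$, such that for all sufficiently large $\kappa$ the crystal $\varepsilon_\kappa$ has complete gaps above the bands $N_1,\dots,N_m$.
\item[\rm(c)] $N_1\ge n_G$, $d_G$ divides $N_1$, and each $N_{j+1}-N_j$ is a sum of Wyckoff multiplicities.
\end{itemize}
If $G$ has no mirror plane, then the gap ratios in {\rm(b)} can be made larger than any given number.
\end{theorem}

The implication (b)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(c) follows quickly from the published results \cite{wl,cpjs,wpzv}. The new part is (c)$\Rightarrow$(b). It comes from Theorem \ref{real}, which also prescribes the symmetry labels and the topology of the bands.

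The crystals consist of thin closed dielectric wires. A wire wound many times supports essentially one displacement current at low frequency, and the winding can give its magnetic field almost any shape. Each wire therefore contributes one freely chosen term of rank one to the inverse Maxwell operator. Mirror planes are the main difficulty, because a wire that crosses a mirror touches its own image. We overcome this with a resonant coupler.

Several ingredients have precedents. Thin wires produce nonlocal interactions in conduction problems \cite{cs}. High-contrast dielectrics act as magnetic resonators \cite{bbf}, and circuits inside Maxwell's equations were studied in \cite{ms}. The repair of the singularity at $k=0$ by a longitudinal wave comes from \cite{cpjs,tetb}. Redundant localized generators of a Bloch bundle appear in \cite{kuch}.

\subsection{Notations and Organization}

We write $\imath=\sqrt{-1}$. Inner products are linear in the first argument. The norm $\|\cdot\|$ is that of $L^2(Y)$ for Bloch fields, and that of $L^2(\R^3)$ for compactly supported fields. A \emph{t-subgroup} of a space group is a subgroup with the same lattice.

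Section \ref{s2} introduces admissible bundles and recalls the necessary conditions. Section \ref{s3} states the realization theorem and represents a bundle by a finite circuit. Section \ref{s4} adapts the circuit to mirror planes, and Section \ref{s5} turns it into a dielectric. Section \ref{s6} constructs the bundles required for the 230 groups. Section \ref{s7} concludes.

\section{Background}\label{s2}

\subsection{Point Groups and Space Groups}

Let $\bar g$ be the linear part of $g\in G$. The linear parts form the point group $P\cong G/\Lambda$, and $V$ denotes $\R^3$ with this action of $P$. Magnetic fields transform by
\[
(gH)(x)=(\det\bar g)\,\bar g\,H(g^{-1}x).
\]
Currents transform in the same way without the determinant, so the curl commutes with $G$.

A \emph{mirror} is the fixed plane of a reflection in $G$. Glide planes are not mirrors. The components of the complement of the mirrors are the \emph{chambers}. They are open and convex, and $G$ permutes them. A \emph{wall} of a chamber is a mirror that contains one of its faces. If there is no mirror, the only chamber is $\R^3$.

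The values of $d_G$ are as follows \cite{ita,wpzv}. It is $1$ for the 73 symmorphic groups. It is $3$ for 144, 145, 151--154, 171, 172, 180, 181, and $6$ for 169, 170, 178, 179. It is $4$ for 19, 29, 33, 52, 54, 56, 57, 60--62, 73, 76, 78, 91, 92, 95, 96, 106, 110, 130, 133, 135, 138, 142, 198, 205, 206, 212, 213, 228, 230. Otherwise it is $2$. Except for the groups 199, 214, 220 and 230, $d_G$ is itself a Wyckoff multiplicity.

\subsection{Brillouin Zone and Transverse Fields}

Let $\BZ$ be the Brillouin torus, and let $\mathcal H(k)$ be the space of locally square integrable fields with the quasi-periodicity \eqref{maxwell}. We compare nearby $k$ through the periodic parts $e^{-\imath k\cdot x}H$. An element $g$ maps $\mathcal H(k)$ to $\mathcal H(\bar gk)$, and complex conjugation $\Theta$ maps it to $\mathcal H(-k)$. For compactly supported $u\in L^2(\R^3)$ put
\[
\hat u(k)=\sum_{a\in\Lambda}e^{\imath k\cdot a}u(\cdot-a)\in\mathcal H(k).
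\]

The polarizations of a long wave depend on its direction. We therefore replace the point $0\in\BZ$ by the unit sphere $\Sp$ of directions $\xi=\lim k/|k|$. This gives a compact manifold $\BB$ with boundary $\Sp$. On $\Sp$ the Bloch phases are those of $k=0$. Define
\begin{align*}
S(k)&=\{H\in\mathcal H(k):\nabla\cdot H=0\}, && k\in\BZ\setminus\{0\},\\
S(\xi)&=\Big\{H\in\mathcal H(0):\nabla\cdot H=0,\ \xi\cdot\textstyle\int_YH=0\Big\}, && \xi\in\Sp.
\end{align*}
The orthogonal projection $Q(k)$ onto $S(k)$ is a Fourier multiplier. Its symbol is continuous in $k\in\BB$, uniformly over the Fourier modes. So $Q$ is norm continuous on $\BB$, both in $L^2$ and in $H^1$. The field $H-QH$ is always curl-free, and $\|\nabla H\|=\|\curl H\|$ on $S(k)$.

For every $k\in\BB$, the bands are the min--max values on $S(k)\cap H^1_{\rm loc}$ of
\[
a_\varepsilon(H)=\int_Y\varepsilon^{-1}|\curl H|^2 .
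\]
Identifying nearby spaces $S(k)$ by means of $Q$, we see that the eigenvalues and the separated spectral projections are continuous on $\BB$.

\subsection{Admissible Bundles}

A \emph{$G$-bundle} over $\BZ$, $\BB$ or $\Sp$ is a complex vector bundle of finite rank with a linear action of $G$ and an antilinear involution $\Theta$ that commutes with it. We require that $g$ covers $k\mapsto\bar gk$, that $\Theta$ covers $k\mapsto-k$, and that $a\in\Lambda$ acts by $e^{-\imath k\cdot a}$. Isomorphisms commute with $G$ and $\Theta$. Invariant Hermitian metrics exist by averaging. A section $f$ is \emph{real} if $f(-k)=\Theta f(k)$. Every section has the form $f'+\imath f''$ with $f',f''$ real. The group acts on sections by $(gf)(k)=g\,f(\bar g^{-1}k)$.

For a real representation $U$ of $P$, let $\underline U=\Sp\times(U\otimes\C)$ be the constant bundle, with $\Theta(\xi,u)=(-\xi,\bar u)$. Let $\LL$ be the bundle over $\Sp$ whose fibre at $\xi$ consists of the constant magnetic fields perpendicular to $\xi$.

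\begin{definition}
A $G$-bundle $T$ over $\BB$ is \emph{admissible} if $T|_\Sp\cong\LL\oplus\underline U$ for some $U$.
\end{definition}

If $\lambda_N<\lambda_{N+1}$ everywhere, the first $N$ bands span a $G$-bundle $T_N(\varepsilon)$ over $\BB$. It is admissible, with $U$ spanned by the real periodic eigenfields of the bands $3,\dots,N$. The bands between two such separations form a $G$-bundle over $\BZ$.

\begin{lemma}\label{sphere}
We have $\underline V\cong\LL\oplus\underline\R$, where $\R$ is the trivial representation. If $P$ fixes the vertical vector $e_3$, then also $\underline{e_3^\perp}\cong\LL$.
\end{lemma}

\begin{proof}
The first isomorphism is $u\mapsto(\imath\xi\times u,\ \imath\xi\cdot u)$. In particular it identifies the transverse subbundle of $\underline V$ with $\LL$.

For the second, write $\xi=\sin\theta\,e_r+\cos\theta\,e_3$, $e_\theta=\cos\theta\,e_r-\sin\theta\,e_3$ and $e_\phi=e_3\times e_r$. Map a horizontal vector $u$ to
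\[
(u\cdot e_\phi)\,e_\phi+e^{\imath\theta}(u\cdot e_r)\,e_\theta .
\]
This is an isomorphism onto $\xi^\perp$, and it tends to the identity at both poles. It commutes with all orthogonal maps that fix $e_3$. Under $\xi\mapsto-\xi$, the data $(\theta,e_r,e_\phi,e_\theta)$ become $(\pi-\theta,-e_r,-e_\phi,e_\theta)$, so the map becomes its complex conjugate.
\end{proof}

We shall use band representations \cite{zak}. Let $G_0\subset G$ be a finite subgroup, which we also regard as a subgroup of $P$, and let $W$ be a real representation of $G_0$. The functions $f:G\to W\otimes\C$ with
\[
f(agh)=e^{\imath k\cdot a}h^{-1}f(g)\qquad(a\in\Lambda,\ h\in G_0)
\]
form a $G$-bundle $E(G_0,W)$ over $\BZ$. Its rank is $[P:G_0]\dim W$, and its fibre at $0$ is $\mathrm{Ind}_{G_0}^PW$. Taking for $G_0$ the stabilizer of a point, we see that every Wyckoff multiplicity is the rank of a $G$-bundle over $\BZ$.

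\subsection{The Known Necessary Conditions}

\begin{theorem}[\cite{wpzv,wl,cpjs}]\label{known}
\begin{itemize}
\item[\rm(i)] The rank of a $G$-bundle over $\BZ$ is a sum of Wyckoff multiplicities.
\item[\rm(ii)] Suppose that a $G$-invariant permittivity has $\lambda_N<\lambda_{N+1}$ everywhere. If $N=2$, then $G$ is in the first row of Table \ref{tab}. If $N=4$, then $G$ is in neither of the last two rows.
\end{itemize}
\end{theorem}

Part (i) is the spin-rotation invariant case of \cite[Table I]{wpzv}. It is stated there for the filled bands of a symmetric, time-reversal invariant Hamiltonian. Every $G$-bundle over $\BZ$ is of this kind, since it is a summand of a band representation. In part (ii), the first row consists of the 104 groups of \cite{wl} without the groups 13, 48, 49, 50, 68 and 86 excluded in \cite{cpjs}. The assertion about $N=4$ comes from the computer enumeration in \cite[Section III]{cpjs}. We use Theorem \ref{known} only in the following proof.

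\medskip
\noindent\emph{Proof of {\rm(a)$\Rightarrow$(c)} in Theorem \ref{main}.}
The condition on the differences is part (i). The bundle $E(\{1\},\R)$ has rank $|P|$, which is a multiple of $d_G$, and its fibre at $0$ contains the trivial representation. By Lemma \ref{sphere}, its direct sum with $T_{N_1}(\varepsilon)$ is isomorphic over $\Sp$ to a constant bundle. Collapsing $\Sp$ to a point gives a $G$-bundle over $\BZ$ of rank $N_1+|P|$. Hence $d_G$ divides $N_1$. Finally, $N_1\ge2$, $d_G$ is even in the last three rows of Table \ref{tab}, and $d_G=4$ in the last row. So part (ii) gives $N_1\ge n_G$. \hfill$\square$

\section{Finite rank representation of admissible bundles}\label{s3}

We first state the result that is proved in this and the next two sections.

\begin{theorem}[Realization]\label{real}
Let $T_1$ be an admissible $G$-bundle, and let $E_2,\dots,E_m$ be $G$-bundles of positive rank over $\BZ$. Put $T_j=T_{j-1}\oplus E_j$ over $\BB$, and let $N_j$ be the rank of $T_j$. There is an open set $\Omega$, with symmetry group exactly $G$, such that for all sufficiently large $\kappa$ and all $j$:
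\begin{itemize}
\item[\rm(i)] $\varepsilon_\kappa$ has a complete gap above band $N_j$;
\item[\rm(ii)] $T_{N_j}(\varepsilon_\kappa)\cong T_j$, and for $j\ge2$ the bands $N_{j-1}+1,\dots,N_j$ form a bundle isomorphic to $E_j$.
\end{itemize}
If $G$ has no mirror, the gap ratios can be made larger than any given number.
\end{theorem}

\subsection{Embedding into the transverse fields}

\begin{lemma}\label{embed}
The bundle $T_m$ is isomorphic to a $G$-subbundle of $S$ in such a way that $T_j(\xi)=\LL(\xi)\oplus U_j$ for all $\xi\in\Sp$ and all $j$, where $U_j$ is a fixed space of fields with mean zero.
\end{lemma}

\begin{proof}
Write $T_m|_\Sp=\LL\oplus\underline U$, where $U$ includes the fibres of the $E_j$ at $0$. Extend the projection onto $\LL$ to a continuous bundle map from $T_m$ to the transverse plane waves $be^{\imath k\cdot x}$, supported in a thin collar of $\Sp$. Averaging over $P$ and $\Theta$ makes it equivariant. Call the result $\iota_1$.

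Let $f_1,\dots,f_p$ be real sections of $T_m$ that are constant on $\Sp$, with values in $U$ there. Choose a closed ball whose images under $G$ are pairwise disjoint. Choose linearly independent, real, smooth, divergence-free fields $v_1,\dots,v_p$ supported in it. Their integrals vanish. For $e\in T_m(k)$ put
\[
\iota_0e=\sum_{l=1}^p\ \sum_{g\in G/\Lambda}\langle e,(gf_l)(k)\rangle\,(g\hat v_l)(k).
\]
The terms do not depend on the coset representatives, and $\iota_0$ is an equivariant map into $S$. On $\Sp$ it annihilates $\LL$, for a metric that is constant on $U$ and makes the two summands orthogonal, and it does not depend on $\xi$.

The field $\iota_0e$ vanishes on an open set, whereas a nonzero plane wave vanishes nowhere. So $(\iota_0+\iota_1)e=0$ forces $\iota_1e=0$ and $e\perp f_l(k)$ for all $l$. Take first some sections that extend a basis of $U$. Then these conditions force $e=0$ on $\Sp$, and hence near $\Sp$. By compactness, finitely many further real sections, vanishing on $\Sp$, span all the remaining fibres. Now $\iota_0+\iota_1$ is the required embedding.
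\end{proof}

From now on $T_1\subset\dots\subset T_m\subset S$, and $\Pi_j(k)$ is the orthogonal projection onto $T_j(k)$.

\subsection{Circuits}

A \emph{circuit} is a finite list of elements. Each element has a real, compactly supported field $u\in L^2(\R^3)$, called its \emph{magnetization}, and a \emph{weight} $R>0$. An element is either \emph{plain}, or \emph{crossing}, in which case it also has a reflection $s\in G$.

An \emph{amplitude} of an element at $k$ is a function $c:G\to\C$ with $c(ag)=e^{\imath k\cdot a}c(g)$ for $a\in\Lambda$. For a crossing element we also require $c(gs)=-c(g)$. Put $|c|^2=\sum_{g\in\Lambda\backslash G}|c(g)|^2$. An amplitude $c=(c_l)$ of the circuit consists of an amplitude for each element, and we set
\begin{equation}\label{FR}
F(k)c=Q(k)\sum_l\sum_{g\in G}c_l(g)\,gu_l,\qquad R(c)=\sum_lR_l|c_l|^2 .
\end{equation}
In the final crystal, $F(k)c$ will approximate the magnetic field of the wire currents, and $R(c)$ will approximate a fixed multiple of their electric energy.

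\begin{definition}
A circuit \emph{separates $T_j$ with ratio $\beta/\beta'$}, where $\beta,\beta'>0$, if for every $k\in\BB$
\begin{align}
\|F(k)c\|^2&\ge\beta R(c)&&\text{on some $N_j$-dimensional space of amplitudes},\label{sepa}\\
\|(1-\Pi_j(k))F(k)c\|^2&\le\beta'R(c)&&\text{for all amplitudes}.\label{sepb}
\end{align}
\end{definition}

\begin{theorem}\label{gen}
For every $M$ there is a circuit of plain elements of weight $1$ that separates each $T_j$ with a ratio larger than $M$.
\end{theorem}

\begin{proof}
For small $k$, let $\Pi_\parallel(k)$ be the projection onto the longitudinal wave $(k/|k|)e^{\imath k\cdot x}$. Let $\chi$ be a radial cutoff with small support and $\chi(0)=1$. The operator $K_j=\Pi_j+\chi\Pi_\parallel$ is continuous on $\BB$. On $\Sp$ it is the projection onto $\C^3\oplus U_j$, which does not depend on $\xi$. So $K_j$ is continuous on $\BZ$. It commutes with $\Theta$, and $QK_j=\Pi_j$.

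Consider the real sections $w=K_j\hat v$ of $\mathcal H$ over $\BZ$, with $v$ real, smooth and compactly supported. The vectors $Q(k)w(k)$ span $T_j(k)$. By compactness, finitely many of these sections suffice for all $k\in\BB$. Call them the sections of level $j$, and put
\[
F_j(k)c=Q(k)\sum_{l\text{ of level }j}\ \sum_{g\in\Lambda\backslash G}c_l(g)\,(gw_l)(k).
\]
Since $T_j$ is $G$-invariant, $F_j(k)$ has range exactly $T_j(k)$. By continuity there is $A$ such that $\sum_j\|F_j(k)\|\le A$ and each $F_j(k)$ has a right inverse on $T_j(k)$ of norm at most $A$.

Let $0<\tau<1$, and multiply the sections of level $j$ by $\tau^j$. Restriction to $Y$ turns each section into a continuous function $\BZ\to L^2(Y)$ with real Fourier coefficients. By Fej\'er's theorem, it is a uniform limit of sections $\hat u$ with $u$ real and compactly supported. We thus obtain a circuit with
\[
\|F(k)-(\tau F_1(k),\dots,\tau^mF_m(k))\|\le\tau^{m+1}\qquad\text{for all }k.
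\]
For small $\tau$, \eqref{sepa} holds on the range of the right inverse of $F_j(k)$, with $\sqrt\beta=\tau^j/A-\tau^{m+1}$. The levels up to $j$ map into $T_j$, so \eqref{sepb} holds with $\sqrt{\beta'}=A\tau^{j+1}+\tau^{m+1}$. The ratio tends to infinity as $\tau\to0$.
\end{proof}

\section{Circuits for groups with mirror planes}\label{s4}

Call a circuit \emph{buildable} if each magnetization vanishes outside a single chamber and, for each crossing element, $s$ is the reflection in a wall of that chamber. If $G$ has no mirror, the circuit of Theorem \ref{gen} is already buildable. Otherwise we cut its magnetizations along the mirrors, and add couplers that force the pieces to carry nearly equal amplitudes.

\subsection{A field at a wall}

The following lemma shows that a magnetization on one side of a wall can produce a field shared equally by both sides.

\begin{lemma}\label{wall}
Let $s$ be the reflection in a wall of a chamber $\Delta$. Let $D$ be a ball centred on the corresponding face, such that $gD\cap D=\emptyset$ for $g\notin\{1,s\}$. For every $\delta>0$ there are real fields $z,w\in L^2$, supported in $D$, such that $z$ vanishes outside $\Delta$ and
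\[
\nabla\cdot w=0,\qquad sw=w,\qquad\|w\|=1,\qquad\sup_k\|Q(k)\hat z(k)-\hat w(k)\|\le\delta .
\]
\end{lemma}

\begin{proof}
Take $\phi\in C_c^\infty$ with $\phi\circ s=\phi$, not identically zero on the wall. Let $z$ equal $\nabla\phi$ on the side of the wall that contains $\Delta$, and $0$ on the other side. Since $s(\nabla\phi)=-\nabla\phi$, we have $z-sz=\nabla\phi$. So the divergence-free part $w_0$ of $z$ in $L^2(\R^3)$ satisfies $sw_0=w_0$. It is not zero, because $\curl z$ is a nonzero surface current. Normalize $\phi$ so that $\|w_0\|=1$.

Smooth compactly supported divergence-free fields are dense among the divergence-free fields of $L^2(\R^3)$, and $\nabla C_c^\infty$ is dense among the gradients. Hence $z=w+\nabla\psi+e$, where $w$ and $\psi$ are smooth with compact support, $w$ has the first three properties, and $\|e\|\le\delta$. Shrink all these fields into $D$ by a dilation about its centre that preserves $L^2$ norms. Then $Q\hat z-\hat w=Q\hat e$ and $\|\hat e(k)\|=\|e\|$.
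\end{proof}

\subsection{The resonant coupler}

\begin{theorem}\label{mirror}
Let $G$ have a mirror. Suppose that a circuit of plain elements of weight $1$ separates each $T_j$ with a ratio larger than $8$. Then some buildable circuit separates each $T_j$ with a ratio larger than $1$.
\end{theorem}

\begin{proof}
Let $u_l$ be the given magnetizations, and let $\widetilde F$ be their map \eqref{FR}.

\medskip\noindent{\bf Part I. The new circuit.}
Choose chambers $\Delta_0,\dots,\Delta_q$, with $q\ge1$ and repetitions allowed, such that $\Delta_i=s_i\Delta_{i-1}$ for the reflection $s_i$ in a wall of $\Delta_{i-1}$, and such that every chamber meeting the support of some $u_l$ occurs. Write $u_l=\sum_{i=0}^qu_{l,i}$, where $u_{l,i}$ vanishes outside $\Delta_i$. Introduce a plain element for each $u_{l,i}$, with amplitude $c_{l,i}$. Let $F_0$ be the map \eqref{FR} of these magnetizations.

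A \emph{link} is a pair $(l,i)$ with $1\le i\le q$. Fix a link and put $s=s_i$. Take $z,w$ from Lemma \ref{wall} for $\Delta_{i-1}$ and $s$. Take also a real divergence-free field $v$ of norm $1$, supported in a small ball inside $\Delta_{i-1}$. We choose the balls about generic points, so that all the fields $gw$ and $gv$ of all links have disjoint supports, apart from the coincidences $gsw=gw$. For a constant $\tau>0$, make three changes:
\begin{itemize}
\item add $\tau(z+v)$ to the magnetization of the element $(l,i-1)$;
\item add $\tau s(z-v)$ to the magnetization of the element $(l,i)$;
\item add a crossing element with magnetization $\tau v$ and reflection $s$.
\end{itemize}
The resulting circuit is buildable. Let $d$ be the amplitude of the crossing element, and put
\[
a(g)=c_{l,i-1}(g),\qquad b(g)=c_{l,i}(gs),\qquad x=a+b,\qquad y=a-b .
\]
Let $x_\pm(g)=\frac12(x(g)\pm x(gs))$, and define $y_\pm$ in the same way. These decompositions are orthogonal. Choose the weights so that $R=\tau^2R_0$, where
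\[
R_0(c)=\sum_{\rm links}\big(4|a|^2+4|b|^2+2|d|^2\big)=\sum_{\rm links}\big(2|x|^2+2|y|^2+2|d|^2\big).
\]

\medskip\noindent{\bf Part II. The energy of the couplers.}
A link adds to $F_0c$ the field
\[
\tau Q\sum_{g\in G}\big(x(g)\,gz+(y(g)+d(g))\,gv\big).
\]
If $z$ is replaced by $w$, the sum of these fields over the links has squared norm $\tau^2\Phi(c)$, where
\[
\Phi(c)=\sum_{\rm links}\big(2|x_+|^2+|y+d|^2\big).
\]
Now keep $\tau$ fixed, and let the radii of the balls and the number $\delta$ of Lemma \ref{wall} tend to zero. The fields $F_0(k)c$ with $|c|\le1$, and the unit vectors of the $T_j(k)$, lie in a fixed compact subset of $L^2(Y)$. Their inner products with unit fields of shrinking support therefore tend to zero uniformly. Hence, uniformly in $k$,
\begin{equation}\label{split}
\begin{split}
\|Fc\|^2&=\|F_0c\|^2+\tau^2\Phi(c)+o(1)R_0(c),\\
\|(1-\Pi_j)Fc\|^2&=\|(1-\Pi_j)F_0c\|^2+\tau^2\Phi(c)+o(1)R_0(c).
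\end{split}
\end{equation}
Since $d$ is odd under $g\mapsto gs$, the parallelogram law gives
\begin{equation}\label{defect}
\Psi(c):=R_0(c)-\Phi(c)=\sum_{\rm links}\big(2|x_-|^2+|y_+|^2+|y_--d|^2\big).
\end{equation}
Moreover, $x_-+y_+=c_{l,i-1}-c_{l,i}$. So $\Psi$ penalizes unequal amplitudes of consecutive pieces.

For an amplitude $\tilde c$ of the original circuit, define $Z\tilde c$ by setting $c_{l,i}=\tilde c_l$ for all $i$, and $d=y_-$ on each link. Then $|d|\le2|\tilde c_l|$, and
\begin{equation}\label{kernel}
\Psi(Z\tilde c)=0,\qquad F_0Z=\widetilde F,\qquad 8q|\tilde c|^2\le R_0(Z\tilde c)\le16q|\tilde c|^2 .
\end{equation}
For a general $c$, put $\tilde c_l=c_{l,0}$. By \eqref{defect},
\begin{equation}\label{near}
|c-Z\tilde c|^2\le C\,\Psi(c).
\end{equation}
Here and below, $C$ and $C'$ are independent of $k$, of $\tau$ and of the balls.

\medskip\noindent{\bf Part III. Separation.}
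Let $\beta>8\beta'$ be the constants of the original circuit for $T_j$. Take $c=Z\tilde c$, with $\tilde c$ in the space given by \eqref{sepa}. By \eqref{split} and \eqref{kernel},
\begin{equation}\label{up}
\|Fc\|^2\ge\Big(\tau^2+\frac{\beta}{16q}-o(1)\Big)R_0(c).
\end{equation}
For a general $c$, \eqref{kernel} and \eqref{near} give $8q|\tilde c|^2\le2R_0(c)+C\Psi(c)$. Therefore
\[
\|(1-\Pi_j)F_0c\|^2\le2\beta'|\tilde c|^2+C\Psi(c)\le\frac{\beta'}{2q}R_0(c)+C'\Psi(c).
\]
Fix $\tau$ with $\tau^2\ge C'$ for all $j$. Since $\Phi+\Psi=R_0$, \eqref{split} yields
\begin{equation}\label{down}
\|(1-\Pi_j)Fc\|^2\le\Big(\tau^2+\frac{\beta'}{2q}+o(1)\Big)R_0(c).
\end{equation}
Once the balls and $\delta$ are small enough, the constant in \eqref{up} exceeds the constant in \eqref{down}, for every $j$.
\end{proof}

\section{Dielectric wires and the realization theorem}\label{s5}

\subsection{A single wire}

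Let $J\in H^{-1}(\R^3)$ be divergence-free and supported in a ball $D$. Its Biot--Savart field has $L^2$ norm at most $C_D\|J\|_{H^{-1}}$, and is a gradient outside $D$. Subtracting the gradient of a cut-off potential gives a field $u$, supported in $2D$, with $\curl u=J$ and $\|u\|\le C_D\|J\|_{H^{-1}}$. Define
\[
\BS J(k)=Q(k)\hat u(k).
\]
Every compactly supported $u\in L^2$ with $\curl u=J$ gives the same result, since two of them differ by the gradient of a compactly supported function. For all $k\in\BB$,
\begin{equation}\label{biot}
\curl\BS J(k)=\hat J(k),\qquad\|\BS J(k)\|\le C_D\|J\|_{H^{-1}} .
\end{equation}

Fix $\theta>0$. Let $\Gamma$ be a closed oriented polygon of length $\ell$, with at least four edges. Assume that all edge lengths and all angles between consecutive edges are at least $\theta$, and that non-consecutive edges are more than $10r$ apart. The \emph{wire} $U$ is the open $r$-neighbourhood of $\Gamma$. For small $r$, it consists of straight cylinders and of corner pieces of diameter $O(r)$.

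A \emph{current in $U$} is a divergence-free field $J\in L^2(\R^3)$ that vanishes outside $U$. Its \emph{flux} is the common value of its fluxes through the cross sections of the cylinders. Let $[\Gamma]$ be the unit line current along $\Gamma$. Put $\eta(x)=\pi^{-2}(1-|x|^2)^{-1/2}$ for $|x|<1$ and $\eta=0$ otherwise, and let $\eta_r=r^{-3}\eta(\cdot/r)$.

\begin{lemma}[Thin wire]\label{wire}
There is $C$, depending only on $\theta$, such that the following hold for $r<1/C$.
\begin{itemize}
\item[\rm(a)] $[\Gamma]*\eta_r$ is a current in $U$ with flux $1$ and squared norm at most $(1+Cr)\ell/(\pi r^2)$.
\item[\rm(b)] A current $J$ with flux $f$ satisfies $\|J\|^2\ge(1-Cr)|f|^2\ell/(\pi r^2)$.
\item[\rm(c)] A current $J$ with flux $0$ satisfies $\|J\|_{H^{-1}}\le Cr\|J\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The integral of $\eta$ along any line that meets the open unit ball is $1/\pi$. So each edge contributes at most $1/(\pi r^2)$ to $|[\Gamma]*\eta_r|$, and in the cylinders the current is axial and has exactly this size. There are at most $\ell/\theta$ corners, each of volume $O(r^3)$. This proves (a). The Cauchy--Schwarz inequality on the cross sections gives (b).

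For (c), parametrize $\Gamma$ by arc length $t\in\R/\ell\mathbb Z$. On the $2r$-neighbourhood of $\Gamma$, choose a continuous map $t(x)$ that equals the parameter of the vertex on each corner piece, and is affine in the axial coordinate on each cylinder. Then $|\nabla t|\le C$ and $|x-\Gamma(t(x))|\le Cr$. Let $E$ be a test field and $E_r$ a smooth mollification of it at scale $r$. Put
\[
\phi(x)=\int_0^{t(x)}E_r(\Gamma)\cdot\Gamma'\,dt+E_r(\Gamma(t(x)))\cdot\big(x-\Gamma(t(x))\big).
\]
This function is multivalued, with a constant increment around the wire. Thus $\int J\cdot\nabla\phi$ equals the increment times the flux, which is zero. In $\nabla\phi$ the two terms $\pm(E_r\cdot\Gamma')\nabla t$ cancel. Hence
\[
|\nabla\phi(x)-E_r(x)|^2\le Cr^2\sup_{B(x,Cr)}|\nabla E_r|^2\le Cr^{-1}\int_{B(x,C'r)}|\nabla E|^2 .
\]
Integrating over $U$, and using $\|E-E_r\|\le Cr\|\nabla E\|$, we get $\|E-\nabla\phi\|_{L^2(U)}\le Cr\|\nabla E\|$. So $|\int J\cdot E|\le Cr\|J\|\,\|\nabla E\|$.
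\end{proof}

\subsection{Winding the wires}

A \emph{track} is a cyclic sequence of closed balls $B_1,\dots,B_q$ with two properties. Consecutive balls are disjoint. For $x\in B_i$ and $x^\pm\in B_{i\pm1}$, the vectors $x^+-x$ and $x^--x$ never have the same direction. By compactness, polygons that follow a given track have edge lengths and angles bounded below.

Choose independent uniform points $x_i\in B_i$. The \emph{mean current} of the track is the expected line current of the closed polygon $x_1\cdots x_q$. It is a bounded divergence-free field with compact support.

\begin{lemma}\label{track}
Let $\Delta$ be a chamber, let $u\in L^2$ be real with bounded support and vanish outside $\Delta$, and let $o\in\Delta$ and $\delta>0$. There are $\sigma>0$ and a track in $\Delta$ whose mean current $J$ satisfies
\[
\sup_k\|\sigma\BS J(k)-Q(k)\hat u(k)\|\le\delta .
\]
The first ball can be an arbitrarily small ball about $o$, and the edges at this ball can avoid a given direction.
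\end{lemma}

\begin{proof}
By approximation in $L^2$, we may assume that the support of $u$ is a compact subset of $\Delta\setminus\{o\}$. For $i=1,2,3$, take an equilateral triangle with area vector $e_i$, and put balls of radius $1/100$ at its vertices. The mean current of this track is $\curl m_i$, with $m_i\in L^2$ compactly supported. The integral $\int m_i=\frac12\int x\times(\curl m_i)$ is the expected area vector, which is $e_i$. Hence
\[
\sum_{i=1}^3(u\cdot e_i)*h^{-3}m_i(\cdot/h)\longrightarrow u\quad\text{in }L^2\qquad(h\to0).
\]
For small $h$, approximate these convolutions in $L^2$ by finite sums of translates. We obtain a field $u'$, as close to $u$ as we wish and supported within distance $1$ of the support of $u$, such that $\curl u'$ is $\sigma$ times a sum of mean currents of triangles of size about $h$. Here triangles may be repeated or reversed, and they all lie within $O(h)$ of the support of $u$. By adding a triangle and its reverse, we may assume that there are at least two.

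It remains to join the triangles. Let $O$ be a tiny ball about $o$. For each triangle $B,B',B''$, choose a tiny ball $D$ at distance about $h$ from $B$, roughly in the direction normal to the triangle. Choose its centre so that the line through this centre and $o$ misses $B$. Choose these lines to be distinct for different triangles, and to avoid the given direction. Concatenating the sequences $O,D,B,B',B'',B,D$ gives a track in $\Delta$. The mean currents of the outward and return legs cancel, so $\sigma J=\curl u'$.
\end{proof}

We now list the individual wires of a buildable circuit modulo $\Lambda$, with an index $\alpha$. A plain element gives the fields $u_\alpha=gu$, $g\in\Lambda\backslash G$, with $R_\alpha=R$. A crossing element gives the fields $u_\alpha=g(u-su)$, $g\in\Lambda\backslash G/\{1,s\}$, with $R_\alpha=2R$. Then \eqref{FR} becomes
\[
F(k)c=\sum_\alpha c_\alpha Q(k)\hat u_\alpha(k),\qquad R(c)=\sum_\alpha R_\alpha|c_\alpha|^2 .
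\]

\begin{lemma}\label{coils}
Let a buildable circuit and $\delta>0$ be given. There are $\rho>0$, wires $U_\alpha$ and currents $I_\alpha$ in $U_\alpha$ with the following properties.
\begin{itemize}
\item[\rm(a)] The sets $U_\alpha+a$, $a\in\Lambda$, have disjoint closures, and their union $\Omega$ has symmetry group exactly $G$.
\item[\rm(b)] $\|\BS I_\alpha(k)-Q(k)\hat u_\alpha(k)\|\le\delta$ for all $k$, and $\|I_\alpha\|^2\le(1+\delta)\rho R_\alpha$.
\item[\rm(c)] Every current $J$ in $U_\alpha$ has the form $cI_\alpha+J'$, where
\[
\rho R_\alpha|c|^2\le(1+\delta)\|J\|^2,\qquad\sup_k\|\BS J'(k)\|\le\delta\rho^{-1/2}\|J\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part I. Random polygons.}
For each element, take $\sigma$ and a track $B_1,\dots,B_q$ from Lemma \ref{track}, with accuracy $\delta/4$. Let $\nu$ be a large integer. Choose points $x_t\in B_{t\bmod q}$ uniformly and independently, also between different elements.

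For a plain element, let $\Gamma$ be the closed polygon $x_1,\dots,x_{\nu q}$. For a crossing element, let $\Gamma$ be the closed polygon
\[
x_1,\dots,x_{\nu q+1},\ sx_{\nu q+1},\dots,sx_1 ,
\]
which $s$ maps to itself with reversed orientation. In this case we place $B_1$ inside a ball $D$ as in Lemma \ref{wall}, with the balls of different elements in disjoint orbits. We also let the edges of the track at $B_1$ avoid the normal of the wall. Call the two edges that cross the wall \emph{bridges}, and call the edges $[x_t,x_{t+1}]$ \emph{ordinary}. All edge lengths and angles are bounded below, independently of $\nu$.

Let $\ell$ be the length of $\Gamma$, so that its expectation $\mathbb E\ell$ is of order $\nu$. Put $\rho=e^{\sqrt\nu}$, and define the radius $r$ of the wire and its current $I$ by
\begin{equation}\label{radius}
\frac{\sigma^2}{\nu^2}\,\frac{\mathbb E\ell}{\pi r^2}=\rho R_\alpha,\qquad I=\frac\sigma\nu\,[\Gamma]*\eta_r .
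\end{equation}
Thus $r$ is of order $(\nu\rho)^{-1/2}$. The other wires and currents of the element are the images of these under $G$. We show that (a)--(c) hold with probability tending to $1$ as $\nu\to\infty$.

\medskip\noindent{\bf Part II. Disjointness.}
Let $e$ and $e'$ be ordinary edges or bridges, and let $g\in G$. We claim that $e$ and $ge'$ are almost surely disjoint, unless they are equal or consecutive edges of one polygon.

\emph{Case I: $e'$ is ordinary and $e\ne e'$.} One vertex of $e'$ is independent of $e$. Let $x'$ be the other vertex. If $ge'$ meets $e$, then either the independent vertex lies in a plane determined by the remaining ones, or $gx'\in e$. The first event has probability zero. So has the second, unless $x'$ is a vertex of $e$ and $g=1$, or $e$ is the bridge at $x'$ and $g=s$. In these two situations the edges are consecutive.

\emph{Case II: both are bridges.} Then $e$ and $ge'$ lie in disjoint balls, or they are equal, or they lie on parallel lines that are almost surely distinct.

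\emph{Case III: $e=e'=[x,x+v]$ is ordinary and $g\ne1$.} If $g$ is a reflection, then $e$ and $ge$ lie in different chambers. If $\bar g=\pm1$, an intersection requires $v\times(gx-x)=0$, which has probability zero. Otherwise an intersection requires $(v\times\bar gv)\cdot(gx-x)=0$. Since $\bar g\ne\pm1$, the vectors $v\times\bar gv$ span at least a plane. If this polynomial in $(x,v)$ vanished identically, then all the vectors $gx-x$ would lie on one line through the origin, and $g$ would be a reflection. So the probability is again zero.

The distance between $e$ and $ge'$ is a continuous semialgebraic function of at most four vertices. Its zero set is null, and so lies in the zero set of a nonzero polynomial. By the \L ojasiewicz inequality \cite{bcr} and the sublevel set estimate for polynomials, the distance is less than $t$ with probability $O(t^\gamma)$ for some $\gamma>0$. Only finitely many $g$ are relevant, and only finitely many such functions occur, independently of $\nu$. There are $O(\nu^2)$ pairs, and the radii are $O(e^{-\sqrt\nu/2})$. So, with probability tending to $1$, all these distances exceed ten times the largest radius. Then the closures are disjoint, and Lemma \ref{wire} applies.

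An isometry of $\Omega$ permutes the cylinders, and hence the edges of the polygons. Almost surely, edges of equal length lie in the same $G$-orbit, and $x_1,\dots,x_4$ are affinely independent. The isometry therefore agrees on these four points with an element of $G$, and equals it. This proves (a).

\medskip\noindent{\bf Part III. The estimates.}
For an edge $e$, the field $[e]*\eta_r$ is bounded by $1/(\pi r^2)$ and supported within distance $r$ of $e$. The kernel of $(1-\Delta)^{-1}$ is positive and at most $1/(4\pi|x|)$. Hence
\[
\|[e]*\eta_r\|_{H^{-1}}^2\le C\log(1/r)\le C\sqrt\nu .
\]
Each edge is independent of all but a bounded number of the others. Therefore $\mathbb E\|I-\mathbb EI\|_{H^{-1}}^2\le C\nu^{-1/2}$. Let $J_0$ be the mean current of the track. Then $\mathbb EI$ tends in $H^{-1}$ to $\sigma J_0$ for a plain element, and to $\sigma(J_0-sJ_0)$ for a crossing element. With \eqref{biot}, this gives the first part of (b).

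In the same way, $\ell/\mathbb E\ell\to1$ in probability. The second part of (b) now follows from \eqref{radius} and Lemma \ref{wire}(a). For (c), choose $c$ so that $J'$ has flux zero. Lemma \ref{wire}(b) gives the bound on $c$, and hence $\|J'\|\le3\|J\|$. By Lemma \ref{wire}(c) and \eqref{biot},
\[
\|\BS J'(k)\|\le Cr\|J\|\le C\nu^{-1/2}\rho^{-1/2}\|J\|,
\]
with $C$ independent of $\nu$ and $k$. This proves (c) for large $\nu$.
\end{proof}

\subsection{Eigenvalue estimates}

\begin{theorem}\label{crystal}
Let $M\ge1$. Suppose that a buildable circuit separates each $T_j$ with a ratio larger than $M$. Let $\Omega$ be given by Lemma \ref{coils}, with $\delta$ small enough. Then, for all large $\kappa$, the gap ratio of $\varepsilon_\kappa$ above band $N_j$ exceeds $M$, and $\Pi_j:T_{N_j}(\varepsilon_\kappa)\to T_j$ is an isomorphism.
\end{theorem}

\begin{proof}
Fix $j$ and drop it from the notation. The constants in $O(\delta)$ depend only on the circuit.

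\medskip\noindent{\bf Part I. Upper bound for $\lambda_N$.}
For $c$ in the space given by \eqref{sepa}, put $H=\sum_\alpha c_\alpha\BS I_\alpha(k)$. Its curl vanishes outside $\Omega$. By Lemma \ref{coils}(b),
\[
\kappa\,a_{\varepsilon_\kappa}(H)\le(1+\delta)\rho R(c),\qquad\|H\|^2\ge(\beta-O(\delta))R(c).
\]
These fields form a space of dimension $N$. Hence, for all $k$ and $\kappa$,
\begin{equation}\label{upper}
\kappa\lambda_N(k)\le(1+O(\delta))\,\rho/\beta .
\end{equation}

\medskip\noindent{\bf Part II. Fields with currents only in the wires.}
Let $k\in\BB$, and let $H\in S(k)\cap H^1_{\rm loc}$ be orthogonal to $T(k)$ and curl-free outside $\Omega$. The closures of the wires are disjoint, so the restriction $J_\alpha$ of $\curl H$ to $U_\alpha$ is a current. By \eqref{biot}, the field $H-\sum_\alpha\BS J_\alpha(k)$ is a curl-free element of $S(k)$. It vanishes if $k\notin\Sp$, and it lies in $\LL(k)\subset T(k)$ if $k\in\Sp$. In both cases
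\[
H=(1-\Pi)\sum_\alpha\BS J_\alpha(k).
\]
Write $J_\alpha=c_\alpha I_\alpha+J'_\alpha$ as in Lemma \ref{coils}(c), and note that $\sum_\alpha\|J_\alpha\|^2=\|\curl H\|^2$. By \eqref{sepb} and Lemma \ref{coils},
\[
\|H\|\le\big(\sqrt{\beta'}+O(\delta)\big)R(c)^{1/2}+O(\delta)\rho^{-1/2}\|\curl H\|,\qquad
\rho R(c)\le(1+\delta)\|\curl H\|^2 .
\]
Thus
\begin{equation}\label{infinite}
\|\curl H\|^2\ge b\,\|H\|^2,\qquad b=(1-O(\delta))\,\rho/\beta' .
\end{equation}

\medskip\noindent{\bf Part III. Finite contrast.}
Now $\Omega$ is fixed. We claim that, for all large $\kappa$,
\begin{equation}\label{lower}
\kappa\,a_{\varepsilon_\kappa}(H)\ge(1-\delta)\,b\,\|H\|^2\qquad\text{for all $k\in\BB$ and all $H\in S(k)\cap H^1_{\rm loc}$ with $H\perp T(k)$}.
\end{equation}
If not, there are $\kappa_i\to\infty$, $k_i\to k$ in $\BB$, and unit fields $H_i\in S(k_i)$ orthogonal to $T(k_i)$, such that
\[
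\int_{Y\cap\Omega}|\curl H_i|^2+\kappa_i\int_{Y\setminus\Omega}|\curl H_i|^2<(1-\delta)\,b .
\]
Their periodic parts are bounded in $H^1$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. Since $Q$ and $\Pi$ are continuous on $\BB$, the limit is a unit field $H\in S(k)$ orthogonal to $T(k)$. It is curl-free outside $\Omega$, and $\|\curl H\|^2\le(1-\delta)b$. This contradicts \eqref{infinite}.

By the max--min principle, \eqref{lower} gives $\kappa\lambda_{N+1}(k)\ge(1-\delta)b$ for all $k$. With \eqref{upper}, the gap ratio is at least $(1-O(\delta))\beta/\beta'$, which exceeds $M$ for small $\delta$. Comparing \eqref{upper} with \eqref{lower}, we also see that no nonzero element of $T_N(\varepsilon_\kappa)$ is orthogonal to $T$. So $\Pi$ is an injective equivariant map between bundles of equal rank.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{real}.}
Apply Lemma \ref{embed} and Theorem \ref{gen}. If $G$ has no mirror, apply Theorem \ref{crystal} with any $M\ge1$. Otherwise apply Theorem \ref{mirror}, and then Theorem \ref{crystal} with $M=1$.

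It remains to identify the bands between two gaps. Since $\Pi_{j-1}\Pi_j=\Pi_{j-1}$, the isomorphism $\Pi_j$ maps $T_{N_{j-1}}(\varepsilon_\kappa)$ onto a complement of $T_j\ominus T_{j-1}\cong E_j$ in $T_j$. So $T_{N_j}(\varepsilon_\kappa)/T_{N_{j-1}}(\varepsilon_\kappa)\cong E_j$ over $\BB$. On $\Sp$, the projection $\Pi_j$ is the identity on $\LL$, and it does not depend on $\xi$ on the fields of mean zero. The isomorphism of the quotients therefore descends to $\BZ$. \hfill$\square$

\section{Admissible bundles for the various space groups}\label{s6}

Let $\NN(G)$ be the set of ranks of admissible $G$-bundles. It depends only on the affine type of $G$. Indeed, an affine conjugacy with linear part $A$ identifies the Brillouin zones by $k\mapsto A^{-\top}k$, and the bundles $\LL$ by $u\mapsto Au$. So we may use the subgroup relations and site symmetries of \cite{ita} without regard to lattice constants.

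\subsection{Constructions}

\begin{lemma}\label{rules}
\begin{itemize}
\item[\rm(a)] {\rm(Sums)} $\NN(G)$ is closed under the addition of Wyckoff multiplicities.
\item[\rm(b)] {\rm(Subgroups)} If $G'\subset G$ is a space group whose lattice has index $i$ in $\Lambda$, then $i\,\NN(G)\subset\NN(G')$.
\item[\rm(c)] {\rm(Dipoles)} Let $G_0\subset G$ be finite, and let $W\subset V$ be a $G_0$-invariant subspace. Suppose that the images of $W$ under $P$ span $V$, or that $P$ fixes $e_3$ and they span $e_3^\perp$. Then $[P:G_0]\dim W\in\NN(G)$.
\item[\rm(d)] {\rm(Nets)} If a connected $G$-invariant graph in $\R^3$ has $v$ vertices and $e$ edges per primitive cell, then $e-v\in\NN(G)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Add a band representation.

(b) For $N\in\NN(G)$, Theorem \ref{real} gives a crystal with a complete gap above band $N$. Regarded as a $G'$-invariant crystal, it has $iN$ bands below this gap, and they form an admissible $G'$-bundle.

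(c) The representation $\mathrm{Ind}_{G_0}^PW$ maps onto the span of the images of $W$, and so contains this span. By Lemma \ref{sphere}, the pullback of $E(G_0,W)$ to $\BB$ is admissible.

(d) Consider the discrete gradient, from Bloch functions on the vertices to Bloch flows on the edges. For $k\ne0$ it is injective, because the graph is connected. The orthogonal complement $T(k)$ of its range consists of the divergence-free flows, and has dimension $e-v$.

Near $k=0$, the range is spanned by the gradients of the functions supported on $v-1$ of the vertex classes, together with the gradient of $e^{\imath k\cdot x}/|k|$. As $k\to\xi$, the last flow tends to the gradient of $\imath\xi\cdot x$, which is not the gradient of a periodic function. So $T$ extends continuously to $\BB$. Its fibre at $\xi$ consists of the periodic divergence-free flows $c$ with $\xi\cdot j(c)=0$, where $j(c)$ is the sum of the edge vectors in a cell, weighted by $c$. The map $j$ sends the periodic divergence-free flows equivariantly onto $V\otimes\C$, because a path joins each vertex to each of its translates. An equivariant splitting and Lemma \ref{sphere} give $T|_\Sp\cong\LL\oplus\underline{\ker j}$.
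\end{proof}

For a rectangular grid and $k\ne0$, the space $T(k)$ in (d) is the range of Yee's discrete double curl, on which the null space free method of \cite{source} works. One group needs a separate construction.

\begin{lemma}\label{hex}
For the group $P6/mmm$ (No.~191) we have $2\in\NN(G)$.
\end{lemma}

\begin{proof}
Here $G=\Lambda\rtimes P$, so a $G$-bundle is determined by the actions of $P$ and $\Theta$. Let the vertical period be $1$, write $k=(k',k_3)$, and let $g'\in O(2)$ be the horizontal part of $g\in P$.

Define a bundle $E'$ of rank two by two charts. Where $k'\ne0$ in the horizontal torus, it is $\C^2$, with $g(\alpha,\beta)=(\alpha,\beta\det g')$. Where $k'$ is small, it is $e_3^\perp\otimes\C$, with $g$ acting by $g'$. In both charts $\Theta$ is complex conjugation. Glue the charts by
\[
(\alpha,\beta)\longmapsto\imath(\alpha k'+\beta\,e_3\times k').
\]
This map is invertible on the overlap, and it commutes with $P$ and $\Theta$. The section $(1,0)$ extends as $\imath k'$, and vanishes only where $k'=0$.

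Let $E''$ be the line bundle of Bloch flows on the vertical unit edges of $\Lambda$. The discrete gradient of $e^{\imath k\cdot x}$ is a section of $E''$ that vanishes only where $k_3=0$ modulo $2\pi$. Together, the two sections form a real $P$-invariant section of $E'\oplus E''$ that vanishes only at $k=0$. The fibre there is $V\otimes\C$, and the section is $\imath k+O(|k|^2)$. The line that it spans extends to $\BB$. The quotient by this line has rank two, and $u\mapsto\imath\xi\times u$ identifies it with $\LL$ on $\Sp$.
\end{proof}

\subsection{The 230 groups}

\begin{theorem}\label{ranks}
For every space group $G$, each multiple $N\ge n_G$ of $d_G$ belongs to $\NN(G)$.
\end{theorem}

\begin{proof}
We first show that $n_G\in\NN(G)$. Nets are named as in \cite{rcsr}. The principal axis is vertical, and a line is \emph{oblique} if it is neither vertical nor horizontal.

\begin{itemize}
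\item {\bf Rank 2 from nets.} The simple cubic net {\bf pcu} (No.~221), the diamond net {\bf dia} (227), the gyroid net {\bf srs} (214) and the net {\bf cds} (131) have $(v,e)=(1,3)$, $(2,4)$, $(4,6)$ and $(2,4)$. With Lemma \ref{hex} and passage to t-subgroups, this covers the following 82 groups, each listed once.

\smallskip
221: 1--3, 5, 6, 8, 10, 12, 16, 21, 25, 35, 38, 47, 65, 75, 81, 83, 89, 99, 111, 115, 123, 146, 148, 155, 160, 166, 195, 200, 207, 215, 221.

227: 9, 15, 22, 24, 43, 44, 46, 70, 74, 80, 82, 88, 98, 109, 119, 122, 141, 196, 203, 210, 216, 227.

214: 199, 214.

131: 37, 40, 66, 77, 84, 93, 105, 112, 131.

191: 143, 147, 149, 150, 156, 157, 162, 164, 168, 174, 175, 177, 183, 187, 189, 191.
\smallskip

\item {\bf Rank 2 from dipoles.} The other 16 groups of the first row are polar, and we use the second alternative of Lemma \ref{rules}(c). For the symmorphic groups 42, 79 and 107, take $G_0\cong P$ and $W=e_3^\perp$. For 27, 28, 30, 32, 34, 39, 41 and 45, take a twofold rotation and a generic horizontal line. For 100, 101, 102 and 108, take a site group $mm2$ and a horizontal line in one of its mirrors. Group 7 is a t-subgroup of 27.

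\item {\bf Rank 3.} For the 15 symmorphic groups of the second row, take $G_0\cong P$ and $W=V$. The other ten are t-subgroups of 180 or 181. These are the groups of the quartz net {\bf qtz} and of its mirror image, with $(v,e)=(3,6)$.

\item {\bf Rank 4 from doubling the cell.} The groups 124, 167, 192--194 and 226 are subgroups of 123, 166, 191 and 221, respectively, with lattices of index two. Their t-subgroups include 158, 159, 161, 163, 165, 173, 176, 182, 184--186, 188, 190 and 219.

\item {\bf Ranks 4, 6 and 8 from dipoles.} Table \ref{tab2} gives $G_0$ and $W$. The only groups left are 4, 11, 13 and 14, which are t-subgroups of 51 or 53, and 169 and 170, which are t-subgroups of 178 and 179.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|p{3.9cm}|p{3.1cm}|p{3.5cm}|}\hline
rank & groups & $G_0$ & $W$\\\hline
4 & 17--20, 26, 29, 31, 33, 36, 76, 78 & trivial & generic line\\
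4 & 48--64, 67, 68, 72, 73, 85, 86 & $\bar1$ & generic line\\
4 & 90--92, 94--96, 116--118, 120 & $2$, horizontal axis & oblique line normal to the axis\\
4 & 103, 104, 106, 110 & $2$, vertical axis & horizontal line (polar case)\\
4 & 113 & $m$ & oblique line in the mirror\\
4 & 125, 127, 129, 132, 134, 136, 138, 140 & $2/m$, horizontal axis & oblique line in the mirror\\
4 & 198; 201, 205, 206; 208, 212, 213; 224 & $3$; $\bar3$; $32$; $\bar3m$ & threefold axis\\\hline
6 & 114; 126; 128; 137 & $\bar4$; $422$; $4/m$; $\bar4m2$ & $V$\\
6 & 218; 222; 223 & $23$; $432$; $m\bar3$ & $V$\\
6 & 178, 179 & $2$, horizontal axis & oblique line normal to the axis\\
6 & 220 & $\bar4$ & its axis\\\hline
8 & 130, 133, 135, 142 & $\bar1$ & generic line\\
8 & 228, 230 & $\bar3$ & threefold axis\\\hline
\end{tabular}
\caption{Data for Lemma \ref{rules}(c).}\label{tab2}
\end{table}

If $d_G$ is a Wyckoff multiplicity, Lemma \ref{rules}(a) now gives all larger multiples of $d_G$. Four groups remain.
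\begin{itemize}
\item {\bf 199 and 214.} Besides rank $2$, we get rank $4$ from the threefold axis, with $G_0=3$ and $G_0=32$ respectively. The number $4$ is a Wyckoff multiplicity.
\item {\bf 220.} Besides rank $6$, we get rank $8$ from the threefold axis with $G_0=3$. We get rank $10$ from the net {\bf ctn}, which has $(v,e)=(14,24)$. The number $6$ is a Wyckoff multiplicity.
\item {\bf 230.} Besides rank $8$, we get rank $12$ from $G_0=\bar4$ and its axis. The number $8$ is a Wyckoff multiplicity.
\end{itemize}
In each case Lemma \ref{rules}(a) gives all the remaining ranks.
\end{proof}

\medskip
\noindent\emph{Proof of {\rm(c)$\Rightarrow$(b)} in Theorem \ref{main}.}
Theorem \ref{ranks} gives an admissible bundle $T_1$ of rank $N_1$. Sums of band representations give bundles $E_j$ of rank $N_j-N_{j-1}$. Theorem \ref{real} then gives the crystal, together with the statement on the gap ratios. \hfill$\square$

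\section{Concluding Remarks}\label{s7}

The results, all for sufficiently large contrast, are the following.
\begin{enumerate}
\item Every admissible bundle occurs below a complete gap of a two-phase, isotropic, non-magnetic crystal with exactly the prescribed symmetry. Every $G$-bundle over the Brillouin torus, fragile ones included, occurs between two complete gaps.
\item The lower bounds of \cite{wl,cpjs} are attained by complete gaps in all 230 space groups. The possible gap positions are exactly $n_G,\ n_G+d_G,\ n_G+2d_G,\dots$
\item For nine of the 14 Bravais lattices, a crystal with the full symmetry of the lattice can have a complete gap above any given band $N\ge2$. For the face- and body-centered orthorhombic, the body-centered tetragonal, and the face- and body-centered cubic lattices, the possible positions are exactly $N\ge3$.
\end{enumerate}

The following questions are not settled here.
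\begin{enumerate}
\item The wires are extremely long and thin, and the required contrast comes from a compactness argument. What is the least contrast that opens a gap above band $n_G$?
\item The coupler of Section \ref{s4} works only near its resonance. For which groups with mirrors can the gap above band $n_G$ be made arbitrarily wide?
\item We assumed a real permittivity. Without time reversal the necessary conditions change \cite{cpjs}, and our construction does not show that they are sufficient.
\end{enumerate}

\end{document}
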